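# Single-Scenario Multipliers for Robust Best Approximations under Nonconcave Uncertainty: A Sharp Bound on the Probability of Failure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jeyakumar, Wang and Li characterized robust best approximations in a Hilbert space by Lagrange multipliers that use one scenario per constraint, assuming that a characteristic cone is closed and convex. Without convexity, their characterization can fail on an open set. We bound the size of the set where it fails.

Let the uncertainty sets be compact. Let each constraint be upper semicontinuous in its parameter and be the sum of a fixed continuous convex function and an uncertain one. Add Gaussian noise to the point being approximated. We show that the probability that the worst-case constraints have multipliers bounded by $R$, while the single-scenario characterization fails, is at most $R\sum_i w_i$. Here $w_i$ is the Gaussian width, relative to the noise, of the subgradients of the $i$th uncertain term. The constant is optimal, and the same bound holds for the expected number of additional scenarios required. Additive concave uncertainty in a separate parameter contributes nothing, so the earlier theorem for compact concave uncertainty is the case of width zero.

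If the widths are finite for a suitable noise and the worst-case constraints satisfy the basic constraint qualification, the strong CHIP gives a characterization with finitely many scenarios outside a Haar null set. For linear constraints with $k$ parameters, finite width follows from smoothness of order $s>k/2$, and this exponent cannot be lowered. We apply the results to shape-preserving interpolation with uncertain knots under strict feasibility.

**Key words.** Robust optimization, best approximation, strong conical hull intersection property, nonconcave uncertainty, Gaussian width, shape-preserving interpolation

## 1 Introduction

Let $C$ be a closed convex subset of a real Hilbert space $X$, and let $g_i(\cdot,v_i)$, $i=1,\dots,m$, be continuous convex functions whose parameters range over uncertainty sets $\mathcal V_i$. The robust best approximation to $x\in X$ is its projection $x_0=P_K(x)$ onto
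$$K:=C\cap D,\qquad D:=\{y\in X: g_i(y,v_i)\le0\ \ \forall v_i\in\mathcal V_i,\ i=1,\dots,m\}.$$
Jeyakumar, Wang and Li [10] studied when $x_0$ can be certified by one scenario per constraint:
$$x_0=P_C\Big(x-\sum_{i=1}^m\lambda_il_i\Big),\quad \lambda_i\ge0,\quad v_i\in\mathcal V_i,\quad l_i\in\partial g_i(\cdot,v_i)(x_0),\quad \sum_{i=1}^m\lambda_ig_i(x_0,v_i)=0.\tag{1.1}$$
Their main theorem [10, Theorem 3.1] assumes that the characteristic cone $\bigcup_{\lambda_i\ge0,\,v_i\in\mathcal V_i}\operatorname{epi}(\sum_i\lambda_ig_i(\cdot,v_i))^*$ is closed and convex. It states that (1.1) then holds for every $x$ with projection $x_0$ exactly when $\{C,D\}$ has the strong conical hull intersection property (strong CHIP) at $x_0$. In [10], convexity of the cone is verified through concavity of $g_i$ in $v_i$.

Later work gave necessary and sufficient conditions for robust duality under linear perturbations of the objective [2, 5] and developed the concave case further [18]. If finitely many scenarios per constraint are allowed, one can use constraint qualifications for infinite inequality systems [11]. These results give conditions under which multipliers exist. They do not measure how often multipliers exist when the conditions fail. Under nonconcave uncertainty such failure occurs even for strictly feasible linear constraints with analytic data (Examples 3.1 and 3.2).

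The aim of this paper is to replace convexity of the characteristic cone by an estimate. We assume that each $\mathcal V_i$ is compact and each $g_i(y,\cdot)$ is upper semicontinuous. Write $g_i(y,v)=f_i(y)+p_i(y,v)$ with both terms convex in $y$, and let $x$ be a Gaussian perturbation of an arbitrary point. Theorem 3.1 shows that
$$\mathbb P\Big(\text{the constraints }\max_vg_i(\cdot,v)\le0\text{ have multipliers }\le R\text{ at }x,\text{ but (1.1) fails}\Big)\le R\sum_{i=1}^m w_i,$$
where $w_i$ is the Gaussian width of the subgradients of $p_i$, relative to the noise. The right side does not involve $C$, the functions $f_i$ or the dimension of $X$, and the constant $1$ is optimal. The theorem has three consequences.

- For compact concave uncertainty, it gives the theorem of [10] at every point (Corollary 3.1).
- In $\mathbb R^d$, under a Slater condition, (1.1) holds on all but an $O(\delta)$ fraction of a ball when the uncertainty has size $\delta$ in the $C^{1,1}$ sense (Corollary 3.2).
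- If the widths are finite for some noise and the worst-case constraints satisfy the basic constraint qualification, the strong CHIP yields a finite multiplier characterization at almost every point of $X$ (Theorem 3.2).

In the last two statements the exceptional points cannot be removed. Unlike [10, Theorem 3.1], we do not treat noncompact uncertainty sets.

The method comes from statistics. We use Stein's identity [15] and the principle that the divergence of a polyhedral projection is the dimension of a face (Meyer and Woodroofe [12]). Poon and Peyré [13] treat continuously indexed problems with finite-dimensional data. The link between finite Gaussian width and finite-dimensional faces in Gaussian estimation goes back to Tsirel'son [16]. Gaussian widths also control near-ties in perturbed linear optimization [8]. The step particular to our problem is to take the divergence of the *normalized* scenario weights of each constraint. This cancels the nonlinear term $f_i$, works for every $C$, and counts exactly the scenarios beyond the first.

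Section 2 collects the tools. Section 3 contains the main theorem, its consequences and the sharpness examples. Section 4 treats shape-preserving interpolation, and Section 5 lists open questions.

## 2 Preliminaries

For $S\subseteq X$, let $S^\circ=\{u:\langle u,s\rangle\le0\ \forall s\in S\}$. If $S$ is closed and convex and $x_0\in S$, then $x_0=P_S(x)$ if and only if $x-x_0\in(S-x_0)^\circ$. The pair $\{C,D\}$ has the *strong CHIP* at $x_0\in C\cap D$ if
$$(C\cap D-x_0)^\circ=(C-x_0)^\circ+(D-x_0)^\circ.$$
We use the subdifferential sum rule and the multiplier theorem under Slater's condition for finitely many continuous convex functions; see [4, 17]. We write $[t]_+=\max\{t,0\}$.

**Lemma 2.1.** ([7, Chapter VI, Proposition 2.2]) *Let $S\subseteq X$ be nonempty, closed and convex, and let $\Delta$ be a nonempty compact convex subset of a Euclidean space. Let $L:S\times\Delta\to\mathbb R$ be convex, lower semicontinuous and coercive in the first variable, and concave and upper semicontinuous in the second. Then $L$ has a saddle point.*

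Throughout, $\gamma=(\gamma_n)$ is a sequence of independent standard normal variables, and $\langle b,\gamma\rangle:=\sum_nb_n\gamma_n$ for $b\in\ell^2$. If $T:\ell^2\to X$ is a Hilbert–Schmidt operator, then $T\gamma:=\sum_n\gamma_nT\mathbf e_n$ is a Gaussian vector in $X$. The *Gaussian width* of a nonempty set $B\subseteq\ell^2$ is
$$w(B):=\sup\Big\{\mathbb E\max_{b\in F}\langle b,\gamma\rangle: F\subseteq B\text{ finite and nonempty}\Big\}.$$

**Lemma 2.2.** (Stein's identity [15]) *Let $T:\ell^2\to X$ be Hilbert–Schmidt, let $x=\bar x+T\gamma$, let $S\subseteq\ell^2$ be a finite-dimensional subspace, and let $F:X\to\mathbb R$ be bounded and Lipschitz. Almost surely, $s\mapsto F(x+Ts)$ is differentiable on $S$ at $0$. For $b\in S$,*
$$\mathbb E[\partial_{Tb}F(x)]=\mathbb E[F(x)\langle b,\gamma\rangle].$$

*Proof.* Let $(s_l)$ be an orthonormal basis of $S$. The vector $\gamma_S=\sum_l\langle s_l,\gamma\rangle s_l$ is standard Gaussian on $S$ and independent of $T\gamma-T\gamma_S$. Condition on the latter vector, apply Rademacher's theorem on $S$, and integrate by parts. □

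A Borel set $E\subseteq X$ is *Haar null* if some Radon probability measure vanishes on every translate of $E$ [3, 9]. Such sets have empty interior, and in finite dimensions they are the Lebesgue null Borel sets. "Almost every $x\in X$" means every $x$ outside a Haar null set.

**Definition 2.1.** (Thin Sets) *A set $A\subseteq X$ is thin if $A\subseteq T(B)$ for some Hilbert–Schmidt operator $T:\ell^2\to X$ and some $B\subseteq\ell^2$ with $w(B)<\infty$.*

For $s=r+\sigma$, with $r\ge0$ an integer and $0<\sigma\le1$, a map is *of class $C^s$* if its $r$th derivative exists and is locally Hölder of exponent $\sigma$. The next lemma is a chaining argument of the kind introduced by Dudley [6].

**Lemma 2.3.** *The following sets are thin:*

(a) *$\{\sum_{l=1}^qt_la_l:|t_l|\le c,\ a_l\in A_l\}$, where $A_1,\dots,A_q$ are thin;*

(b) *every set of upper box dimension less than $2$;*

(c) *$a(\mathcal V)$, where $\mathcal V\subseteq\mathbb R^k$ is bounded and $a:\mathbb R^k\to X$ is of class $C^s$ with $s>k/2$.*

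*Proof.* (a) Let $A_l\subseteq T_l(B_l)$ and fix $b_l^0\in B_l$. For finite $F\subseteq B_l$, symmetry of $\gamma$ gives $\mathbb E\max_{b\in F}|\langle b,\gamma\rangle|\le2w(B_l)+\|b_l^0\|$. Now use the operator $(b_1,\dots,b_q)\mapsto\sum_lT_lb_l$.

For (b) and (c) we first prove a criterion. Let $E_0,E_1,\dots$ be finite families in $X$ such that, for some $c\ge1$ and $\theta\in(0,1)$,
$$|E_n|\le c^{n+1},\qquad \sum_{u\in E_n}\|u\|^2\le c\theta^n.$$
Suppose that every $a\in A$ has the form $\sum_n\sum_{u\in E_n}t_{n,u}u$ with $\sum_{u\in E_n}|t_{n,u}|\le c$ for all $n$. The operator defined by $T\mathbf e_{n,u}=\theta^{-n/4}u$ is Hilbert–Schmidt, and $a=Tb$ for $b=(\theta^{n/4}t_{n,u})$. These vectors $b$ form a set of width at most
$$c\sum_n\theta^{n/4}\,\mathbb E\max_{u\in E_n}|\gamma_{n,u}|\le c\sum_n\theta^{n/4}\sqrt{2\log(2|E_n|)}<\infty.$$
So $A$ is thin.

(b) For some $\alpha<2$ there are $2^{-n}$-nets $A_n\subseteq A$ with $|A_n|=O(2^{\alpha n})$. Give each point of $A_n$, $n\ge1$, a parent in $A_{n-1}$ at distance at most $2^{1-n}$. By a diagonal argument, every $a\in A$ is the limit of a sequence $a_n\in A_n$ in which each term is the parent of the next. Let $E_0=A_0$, and let $E_n$ consist of the differences between the points of $A_n$ and their parents. Then $\sum_{u\in E_n}\|u\|^2=O(2^{(\alpha-2)n})$, and the criterion applies.

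(c) Subdivide a cube containing $\mathcal V$ dyadically. For a cube $Q$ of level $n$, let $\Pi_Q$ be the Taylor polynomial of $a$ of degree $r$ at the centre of $Q$. Then $\|a-\Pi_Q\|=O(2^{-ns})$ on $Q$. If $Q'$ is the parent of $Q$, the polynomial $\Pi_Q-\Pi_{Q'}$ is also $O(2^{-ns})$ on $Q$. In the variable rescaled from $Q$ to $[-1,1]^k$, its coefficients therefore have norm $O(2^{-ns})$.

Let $E_n$ list these coefficients for all cubes of level $n$, and let $E_0$ list those of the initial polynomial. Then $|E_n|=O(2^{nk})$ and $\sum_{u\in E_n}\|u\|^2=O(2^{n(k-2s)})$. Telescoping along nested cubes containing $v$ gives the required expansion of $a(v)$. □

## 3 Robust Best Approximations under Nonconcave Uncertainty

From now on we make the following **standing assumptions**: each $\mathcal V_i$ is a nonempty compact metric space, each $g_i(\cdot,v)$ is continuous and convex, each $g_i(y,\cdot)$ is upper semicontinuous, and $K\neq\emptyset$. The *worst-case functions*
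$$G_i:=\max_{v\in\mathcal V_i}g_i(\cdot,v)$$
are finite, convex and lower semicontinuous, hence continuous.

Let $x_0=P_K(x)$. A *multiplier system* for $x$ consists of integers $N_i\ge1$ and, for $1\le j\le N_i$, scenarios $v_{ij}\in\mathcal V_i$, weights $\lambda_{ij}\ge0$ and subgradients $l_{ij}\in\partial g_i(\cdot,v_{ij})(x_0)$ such that
$$x_0=P_C\Big(x-\sum_{i,j}\lambda_{ij}l_{ij}\Big),\qquad\sum_{i,j}\lambda_{ij}g_i(x_0,v_{ij})=0.\tag{3.1}$$
The *excess* $\operatorname{ex}(x)$ is the least value of $\sum_i(N_i-1)$ over all multiplier systems, and is $+\infty$ if there are none. Thus (1.1) holds at $x$ exactly when $\operatorname{ex}(x)=0$.

Let $\Omega_R$ be the set of $x$ for which the ordinary constraints $G_i\le0$ have multipliers bounded by $R$:
$$x_0=P_C\Big(x-\sum_i\lambda_is_i\Big),\quad 0\le\lambda_i\le R,\quad s_i\in\partial G_i(x_0),\quad\sum_i\lambda_iG_i(x_0)=0.$$
Put $\Omega=\bigcup_{R>0}\Omega_R$.

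**Lemma 3.1.** (a) *Any $x_0\in K$ satisfying (3.1) equals $P_K(x)$. Given weights and scenarios can be completed to a multiplier system for $x$ if and only if*
$$\tfrac12\|y-x\|^2+\sum_{i,j}\lambda_{ij}g_i(y,v_{ij})\ge\tfrac12\operatorname{dist}(x,K)^2\qquad\forall y\in C.\tag{3.2}$$
*The same holds for the constraints $G_i\le0$. In particular, $\operatorname{ex}(x)<\infty$ implies $x\in\Omega$.*

(b) *The points having a multiplier system with $\sum_i(N_i-1)\le k$ and all weights at most $R$ form a closed set. The set $\Omega_R$ is closed, and $\operatorname{ex}$ is a Borel function.*

(c) *Suppose that $x^*\in C$ and $G_i(x^*)\le-\eta<0$ for all $i$. Then every multiplier system for $x$ has total weight at most $\|x-x^*\|^2/(2\eta)$, and $x\in\Omega_R$ whenever $\|x-x^*\|^2\le2\eta R$.*

*Proof.* (a) Let $x_0\in K$. By the sum rule, subgradients satisfying (3.1) exist exactly when $x_0$ minimizes the left side of (3.2) over $C$ with value $\frac12\|x_0-x\|^2$. On $K$, that left side is at most $\frac12\|y-x\|^2$. Hence (3.1) implies $x_0=P_K(x)$ and (3.2). Conversely, (3.2) must be an equality at $y=P_K(x)$, which gives (3.1). The last assertion follows from $g_i(\cdot,v)\le G_i$.

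(b) Along a convergent sequence of such points, pass to a subsequence on which the $N_i$ are constant and the weights and scenarios converge. If $0\le\lambda^n\to\lambda$ and $v^n\to v$, then
$$\limsup_n\lambda^ng_i(y,v^n)\le\lambda g_i(y,v).\tag{3.3}$$
So (3.2) passes to the limit. The same argument applies to $\Omega_R$. Each set $\{\operatorname{ex}\le k\}$ is a countable union of closed sets.

(c) Slater's condition gives multipliers for the constraints $G_i\le0$. Both bounds follow by putting $y=x^*$ in (3.2). □

The set $\Omega$ is tied to the strong CHIP by the basic constraint qualification for the worst-case functions:
$$(D-x_0)^\circ=\Big\{\sum_i\lambda_is_i:\lambda_i\ge0,\ s_i\in\partial G_i(x_0),\ \lambda_iG_i(x_0)=0\Big\}.\tag{Q}$$
If (Q) holds at $x_0=P_K(x)$, then by the definition of $\Omega$,
$$x\in\Omega\iff x-x_0\in(C-x_0)^\circ+(D-x_0)^\circ.\tag{3.4}$$
So under (Q), the strong CHIP at $x_0$ says that every point with projection $x_0$ belongs to $\Omega$.

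Condition (Q) holds if some $x^*\in X$ satisfies $G_i(x^*)<0$ for all $i$. It also holds if the characteristic cone is closed and convex. Indeed, the proof of [10, Theorem 3.1] then writes each element of $(D-x_0)^\circ$ as $\sum_i\lambda_il_i$ with $l_i\in\partial g_i(\cdot,v_i)(x_0)$ and $\lambda_ig_i(x_0,v_i)=0$, and $l_i\in\partial G_i(x_0)$ whenever $\lambda_i>0$. The next example shows that (Q) is strictly weaker than the hypothesis of [10].

**Example 3.1.** (Failure on an Open Set) Let $X=C=\mathbb R^2$, $m=1$, $\mathcal V=[-1,1]$, $\delta>0$, and
$$g(y,v)=y_1+\delta vy_2+\delta(v^2-1).$$
Then $G(y)=y_1+\delta|y_2|$, so (Q) and the strong CHIP hold everywhere on $K$. If $|x_2|<\delta x_1$, then $P_K(x)=0$ and $x\in\Omega_{x_1}$. Only $v=\pm1$ are active at $0$, and $x$ is not a multiple of either gradient $(1,\pm\delta)$. Hence $\operatorname{ex}(x)=1$.

Here (1.1) fails on a wedge whose opening is proportional to the uncertainty in the gradient. The main theorem gives a bound of this kind in general. On first reading one may take $W=X$ and $\rho_i=0$.

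**Theorem 3.1.** (Multiplier Characterization without Convexity of the Cone) *Let $R>0$, let $W\subseteq X$ be closed and convex, and let $T:\ell^2\to X$ be Hilbert–Schmidt. For each $i$, let $B_i\subseteq\ell^2$ be nonempty and let $f_i:W\to\mathbb R$ be continuous. Suppose that:*

(a) *$f_i+\frac{\rho_i}2\|\cdot\|^2$ is convex on $W$, where $\rho_i\ge0$ and $R\sum_i\rho_i<1$;*

(b) *for all $y\in W$ and $v\in\mathcal V_i$ there is $b\in B_i$ such that*
$$g_i(y',v)-f_i(y')\ge g_i(y,v)-f_i(y)+\langle Tb,y'-y\rangle\qquad\forall y'\in W.$$

*Let $\bar x\in X$, let $x=\bar x+T\gamma$, and let $\mathcal A$ be the event that $x\in\Omega_R$ and $P_K(x)\in\operatorname{int}W$. Then*
$$\mathbb P\big(\mathcal A\text{ occurs and (1.1) fails at }x\big)\le\mathbb E\big[\operatorname{ex}(x)\mathbf 1_{\mathcal A}\big]\le R\sum_{i=1}^mw(B_i).\tag{3.5}$$

*Proof.* The first inequality is immediate. For the second, we may assume that all the widths are finite and that $C':=C\cap W$ is nonempty.

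*Step 1: Countably many minorants.* Consider the functions $f_i+\langle Tb,\cdot\rangle-c$, with $b\in B_i$ and $c\in\mathbb R$, that lie below some $g_i(\cdot,v)$ on $W$. By (b), their supremum on $W$ is $G_i$. The pairs $(Tb,c)$ lie in a separable space. Choosing a dense sequence of them, we obtain $b_{ij}\in B_i$, $c_{ij}\in\mathbb R$ and $v_{ij}\in\mathcal V_i$, $j\in\mathbb N$, such that on $W$
$$h_{ij}:=f_i+\langle Tb_{ij},\cdot\rangle-c_{ij}\le g_i(\cdot,v_{ij}),\qquad\sup_jh_{ij}=G_i.$$
For fixed $x$, define on $C'$
$$\varphi_n(y):=\tfrac12\|y-x\|^2+R\sum_i\Big[\max_{j\le n}h_{ij}(y)\Big]_+.$$
This is the maximum of the functions $\frac12\|y-x\|^2+\sum_it_ih_{ij_i}(y)$ with $t_i\in\{0,R\}$ and $j_i\le n$. By (a), it is continuous and convex. We claim that
$$\lim_n\inf_{C'}\varphi_n\ge\tfrac12\operatorname{dist}(x,K)^2\qquad\text{for }x\in\Omega_R.\tag{3.6}$$
Otherwise, for some $c<\frac12\operatorname{dist}(x,K)^2$, the sets $\{y\in C':\varphi_n(y)\le c\}$ are all nonempty. They are nested and weakly compact. A common point $y$ satisfies $\frac12\|y-x\|^2+R\sum_i[G_i(y)]_+\le c$, contrary to Lemma 3.1(a).

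*Step 2: A regularized saddle problem.* Fix $n$. For $\mu\in\mathbb R^{m\times n}$ put $\lambda_i(\mu)=\sum_j\mu_{ij}$, and let
$$\Delta_n:=\{\mu\ge0:R/n\le\lambda_i(\mu)\le R,\ i=1,\dots,m\}.$$
For data $(x,\zeta)\in X\times\mathbb R^{m\times n}$, define
$$L_0(y,\mu):=\tfrac12\|y-x\|^2+\sum_{i,j}\mu_{ij}h_{ij}(y),\qquad L(y,\mu):=L_0(y,\mu)+\frac{\langle\zeta,\mu\rangle}{n}-\frac{\|\mu\|^2}{2n^2}.$$
On $C'\times\Delta_n$, the function $L$ is strongly convex in $y$ with modulus $\theta:=1-R\sum_i\rho_i>0$, and strongly concave in $\mu$ with modulus $n^{-2}$. By Lemma 2.1 it has a saddle point $(y,\mu)$.

Let $(y',\mu')$ be a saddle point for data $(x',\zeta')$. Then
$$L(y',\mu)-L(y,\mu')\ge\frac\theta2\|y-y'\|^2+\frac{\|\mu-\mu'\|^2}{2n^2}.$$
Adding the corresponding inequality for the primed problem gives
$$\theta\|y-y'\|^2+\frac{\|\mu-\mu'\|^2}{n^2}\le\langle x-x',y-y'\rangle+\frac{\langle\zeta-\zeta',\mu-\mu'\rangle}n.$$
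So the saddle point is unique and is a Lipschitz function of $(x,\zeta)$. Since $\lambda_i(\mu)\ge R/n$, the normalized weights
$$\omega_{ij}(x,\zeta):=\frac{\mu_{ij}(x,\zeta)}{\lambda_i(\mu(x,\zeta))}$$
are also Lipschitz. They are nonnegative and satisfy $\sum_j\omega_{ij}=1$.

*Step 3: Moving weight within one constraint.* Let $(y,\mu)$ be the saddle point for $(x,\zeta)$. Suppose that $\mu_{ij}>0$ and $\mu_{ik}>0$ with $j\ne k$, and put $q=\mathbf e_{ij}-\mathbf e_{ik}$. We claim that, for small $|t|$,
$$\mu\big(x+tT(b_{ij}-b_{ik}),\ \zeta+tq/n\big)=\mu+tq.\tag{3.7}$$
For such $t$ we have $\mu+tq\in\Delta_n$. The function $f_i$ cancels in $h_{ij}-h_{ik}$, which is therefore affine with gradient $T(b_{ij}-b_{ik})$. Hence the simultaneous change of $x$, $\zeta$ and $\mu$ alters $L(\cdot,\mu)$ only by a constant, and $y$ remains its minimizer.

The gradient of $L(y,\cdot)$ at $\mu$ is
$$u=(h_{i'j'}(y))_{i',j'}+\zeta/n-\mu/n^2,$$
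and it is unaffected by the same change. The point $\mu$ maximizes $\langle u,\cdot\rangle$ on $\Delta_n$, and both $q$ and $-q$ are feasible directions. Thus $\langle u,q\rangle=0$, so $\mu+tq$ also maximizes $\langle u,\cdot\rangle$. Therefore $(y,\mu+tq)$ is the saddle point for the new data, which proves (3.7).

*Step 4: Counting positive weights.* Let $\zeta_{ij}$, $i\le m$, $j\in\mathbb N$, be independent standard normal variables, independent of $\gamma$. Let $(y^n,\mu^n)$ be the saddle point for $x=\bar x+T\gamma$ and $\zeta=(\zeta_{ij})_{j\le n}$. Let $N_i^n$ be the number of indices $j$ with $\mu^n_{ij}>0$.

We apply Lemma 2.2 to the operator $(b,\zeta)\mapsto(Tb,\zeta)$ and to the span of the vectors $(b_{ij},\mathbf e_{ij}/n)$. Write $\partial_{ij}$ for the derivative in the direction $(Tb_{ij},\mathbf e_{ij}/n)$.

Consider a point where all the $\omega_{ij}$ are differentiable in the sense of that lemma. Fix $i$, let $I=\{j:\mu^n_{ij}>0\}$, and choose $k\in I$. For $j\notin I$, the function $\omega_{ij}$ attains its minimum at this point, so its derivative vanishes. Hence the derivative of $\sum_{j\in I}\omega_{ij}$ vanishes too. By (3.7),
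$$\sum_{j=1}^n\partial_{ij}\omega_{ij}=\sum_{j\in I}(\partial_{ij}-\partial_{ik})\omega_{ij}=\frac{N_i^n-1}{\lambda_i(\mu^n)}\ge\frac{N_i^n-1}R.$$
Lemma 2.2 now gives
$$\frac{\mathbb E(N_i^n-1)}R\le\mathbb E\sum_{j=1}^n\omega_{ij}\Big(\langle b_{ij},\gamma\rangle+\frac{\zeta_{ij}}n\Big)\le w(B_i)+\frac1n\mathbb E\max_{j\le n}\zeta_{ij}\le w(B_i)+\frac1{\sqrt n}.$$
By Fatou's lemma, $Z:=\liminf_n\sum_i(N_i^n-1)$ satisfies $\mathbb EZ\le R\sum_iw(B_i)$.

*Step 5: Passage to the limit.* It remains to prove that $\operatorname{ex}(x)\le Z$ almost surely on $\mathcal A$. On $C'\times\Delta_n$,
$$|L-L_0|\le\varepsilon_n:=\frac{mR}n\max_{i\le m,\,j\le n}|\zeta_{ij}|+\frac{mR^2}{2n^2},$$
and $\varepsilon_n\to0$ almost surely by the Borel–Cantelli lemma. Fix an outcome in $\mathcal A$ for which $\varepsilon_n\to0$ and $Z<\infty$.

Let $\mu^\circ$ have entries $\mu^\circ_{i1}=R$ and all other entries zero. The number $\kappa=\inf_{C'}L_0(\cdot,\mu^\circ)$ is finite by strong convexity, and it does not depend on $n$. Choose $\mu^*\ge0$, with row sums in $\{0,R\}$, such that $L_0(y^n,\mu^*)=\varphi_n(y^n)$. Then $\hat\mu=(1-\frac1n)\mu^*+\frac1n\mu^\circ$ belongs to $\Delta_n$. The saddle inequality $L(y,\mu^n)\ge L(y^n,\hat\mu)$ gives, for all $y\in C'$,
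$$\tfrac12\|y-x\|^2+\sum_{i,j}\mu^n_{ij}g_i(y,v_{ij})\ge L_0(y,\mu^n)\ge\Big(1-\frac1n\Big)\inf_{C'}\varphi_n+\frac\kappa n-2\varepsilon_n.$$

Pass to a subsequence on which each $N_i^n$ equals a constant $N_i$, with $\sum_i(N_i-1)=Z$. For each $i$, list the $N_i$ positive weights and their scenarios. By compactness we may assume that these lists converge. By (3.3) and (3.6), their limits satisfy the inequality in (3.2) for all $y\in C'$.

At $x_0=P_K(x)$, the left side of that inequality is at most $\frac12\operatorname{dist}(x,K)^2$. Since $x_0\in\operatorname{int}W$, the point $x_0$ is a local minimizer over $C$ of this convex function, and hence a global one. So (3.2) holds on all of $C$, and Lemma 3.1(a) gives $\operatorname{ex}(x)\le Z$. □

**Remark 3.1.** (Optimality of the Constant) In Example 3.1 take $W=X$, $f(y)=y_1$, $Tb=(0,b_1)$, $B=\{\delta v\mathbf e_1:|v|\le1\}$ and $\bar x=(R,0)$. Then $Rw(B)=R\delta\sqrt{2/\pi}$. The left side of (3.5) is at least $\mathbb P(|\gamma_1|<R\delta)$, and the ratio of these two numbers tends to $1$ as $\delta\to0$. So the right side of (3.5) cannot be multiplied by a constant smaller than $1$, even as a bound on the probability.

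We next show that additive concave uncertainty does not enter the bound.

**Corollary 3.1.** (Concave and Nonconcave Uncertainty Together) *Let $\mathcal V_i=\mathcal U_i\times\mathcal V_i'$, where $\mathcal U_i$ is a compact convex subset of a Euclidean space and $\mathcal V_i'$ is compact. Let*
$$g_i(y,(u,v))=f_i(y,u)+p_i(y,v),$$
*where both terms are continuous and convex in $y$ and upper semicontinuous in their parameter, and $f_i(y,\cdot)$ is concave. Let $T$ be Hilbert–Schmidt, and suppose that each $p_i(\cdot,v)$ has a subgradient in $T(B_i)$ at every point. Then, for $x=\bar x+T\gamma$,*
$$\mathbb E\big[\operatorname{ex}(x)\mathbf 1_{\{x\in\Omega_R\}}\big]\le R\sum_iw(B_i).$$
*If all $p_i$ vanish and (Q) holds at $x_0\in K$, then the strong CHIP at $x_0$ is equivalent to the validity of (1.1) for every $x$ with $P_K(x)=x_0$.*

*Proof.* Let $F_i=\max_uf_i(\cdot,u)$. The constraints $F_i+p_i(\cdot,v)\le0$ have the same worst-case functions as the given ones, and Theorem 3.1 applies to them with $W=X$ and $\rho_i=0$. Take a multiplier system $(\lambda_{ij},v_{ij})$ for these constraints. By (3.2),
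$$\inf_{y\in C}\ \max_{u\in\prod_i\mathcal U_i}\Big\{\tfrac12\|y-x\|^2+\sum_{i,j}\lambda_{ij}\big(f_i(y,u_i)+p_i(y,v_{ij})\big)\Big\}\ge\tfrac12\operatorname{dist}(x,K)^2.$$
By Lemma 2.1, or by the minimax theorem [14], one choice of $u$ gives this inequality for all $y\in C$. The scenarios $(u_i,v_{ij})$ then form a multiplier system for the given constraints with the same numbers $N_i$. This proves the bound.

If all $p_i$ vanish, take $T=0$ and $B_i=\{0\}$. The bound says that $\operatorname{ex}(\bar x)=0$ for every $\bar x\in\Omega$. The last assertion follows from (3.4) and Lemma 3.1(a). □

The last assertion is the theorem of [10] for compact concave uncertainty. The next corollary requires no additive structure.

**Corollary 3.2.** (Small Smooth Uncertainty in $\mathbb R^d$) *Let $X=\mathbb R^d$, and let $x^*\in C$ satisfy $G_i(x^*)\le-\eta<0$ for all $i$. Let $W$ be the closed ball with centre $x^*$ and radius $r$. Suppose that there are convex functions $g_i^0:X\to\mathbb R$ such that each $g_i(\cdot,v)-g_i^0$ is differentiable on $W$, with a gradient that is bounded by $\delta$ and $(\delta/r)$-Lipschitz there. Then*
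$$\frac{\operatorname{vol}\{x\in W:\text{(1.1) fails at }x\}}{\operatorname{vol}W}\le\frac{3\,m\,d^{3/2}\,r\,\delta}{\eta}.$$

*Proof.* Put $R=r^2/(2\eta)$, $\rho_i=\delta/r$ and $f_i=g_i^0-\frac\delta{2r}\|\cdot-x^*\|^2$. If $R\sum_i\rho_i\ge1$, the claimed bound exceeds $1$, so we may assume hypothesis (a) of Theorem 3.1.

Each $g_i(\cdot,v)-f_i$ is convex on $W$, with gradient of norm at most $2\delta$. Let $Tb=(r/\sqrt d)(b_1,\dots,b_d)$, and let $B_i$ be the ball of radius $2\delta\sqrt d/r$ in the first $d$ coordinates. Then hypothesis (b) holds, and $w(B_i)\le2\delta d/r$.

Every $x\in\operatorname{int}W$ lies in $\Omega_R$ by Lemma 3.1(c). Its projection lies in $\operatorname{int}W$, because $P_K$ is nonexpansive and fixes $x^*$. By (3.5), the failure set in $W$ has probability at most $mdr\delta/\eta$ under the law of $x^*+T\gamma$. By Stirling's formula, the density of this law on $W$ is at least
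$$\frac{(d/2)^{d/2}e^{-d/2}}{\Gamma(d/2+1)\operatorname{vol}W}\ge\frac1{3\sqrt d\,\operatorname{vol}W}.$$
The result follows. □

When the uncertainty is large, (3.5) still shows that the excess is finite. In infinite dimensions, where Carathéodory's theorem is not available, this gives the following counterpart of [10, Theorem 3.1].

**Theorem 3.2.** (Multiplier Characterization at Almost Every Point) *Let $g_i(y,v)=f_i(y)+p_i(y,v)$, with $f_i$ and $p_i(\cdot,v)$ continuous and convex. Suppose that, for each $i$ and $r>0$, some thin set meets $\partial p_i(\cdot,v)(y)$ for all $\|y\|\le r$ and $v\in\mathcal V_i$. Then $\{x\in\Omega:\operatorname{ex}(x)=\infty\}$ is Haar null.*

*If (Q) also holds on $K$, then for almost every $x\in X$ the following are equivalent, where $x_0=P_K(x)$:*

(i) *$x-x_0\in(C-x_0)^\circ+(D-x_0)^\circ$;*

(ii) *$x$ has a multiplier system (3.1).*

*In particular, (Q) and the strong CHIP on $K$ imply (ii) for almost every $x$.*

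*Proof.* For $i\le m$ and $r\in\mathbb N$, let the thin set be contained in $T_{ir}(B_{ir})$. After rescaling $T_{ir}$ and $B_{ir}$, we may assume that $T_{ir}$ has Hilbert–Schmidt norm at most $2^{-r}$. Then $T(b_{ir})_{i,r}=\sum_{i,r}T_{ir}b_{ir}$ is a Hilbert–Schmidt operator on a direct sum of copies of $\ell^2$. Placing $B_{ir}$ in its own summand does not change its width.

Fix $\bar x$. Apply Theorem 3.1 with this $T$, with $\rho_i=0$, and with $W$ the closed ball of radius $r$ about $0$. Almost surely, $\operatorname{ex}(x)<\infty$ on the event $\{x\in\Omega_R,\ \|P_K(x)\|<r\}$. Take the union over $R,r\in\mathbb N$. Since $T$ does not depend on $\bar x$, the law of $T\gamma$ vanishes on every translate of $\{x\in\Omega:\operatorname{ex}(x)=\infty\}$. The remaining assertions follow from (3.4) and Lemma 3.1(a). □

**Corollary 3.3.** (Smooth Dependence on the Parameters) *The conclusions of Theorem 3.2 hold for*
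$$g_i(y,v)=f_i(y)+\psi_i\big(\langle a_{i1}(v),y\rangle,\dots,\langle a_{iq}(v),y\rangle,v\big)$$
*under the following assumptions. The function $f_i$ is continuous and convex. The function $\psi_i$ is continuous, and convex in its first $q$ variables. Each $a_{il}:\mathcal V_i\to X$ is continuous, and either its range has upper box dimension less than $2$, or $\mathcal V_i\subseteq\mathbb R^k$ and $a_{il}$ extends to a $C^s$ map on $\mathbb R^k$ with $s>k/2$.*

*Proof.* The convex functions $\psi_i(\cdot,v)$ are uniformly bounded on bounded sets, and hence uniformly Lipschitz on them. So for $\|y\|\le r$ the uncertain term has a subgradient $\sum_lt_la_{il}(v)$ with $|t_l|\le c(r)$. Apply Lemma 2.3. □

We close the section by showing what cannot be improved in Theorem 3.2.

**Example 3.2.** (Exceptional Points Exist) Let $X=C=L^2[0,1]$, $\mathcal V=[0,1]$ and $g(y,v)=\int_0^1e^{vt}y(t)\,dt$. The constant function $-1$ is a Slater point. Let
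$$x(t)=\int_0^1e^{vt}\,dv=\frac{e^t-1}t.$$
Then $x\in K^\circ$, so $P_K(x)=0$. The functions $t^je^{vt}$ are linearly independent, so $x$ is not a finite combination of the functions $e^{vt}$. Thus $\operatorname{ex}(x)=\infty$.

By Lemma 3.1(b) and (c), each set $\{\operatorname{ex}\le k\}$ is closed. Its complement is a nonempty open set, so no fixed number of scenarios suffices for almost every point.

**Proposition 3.1.** (Sharpness of the Thresholds) *Let $X=C=L^2[0,1]$, $\mathcal V=[0,1]$ and $g(y,v)=\langle\mathbf 1_{[0,v]},y\rangle-1$. Then $\Omega=X$, but $\{\operatorname{ex}=\infty\}$ is not Haar null. The map $v\mapsto\mathbf 1_{[0,v]}$ is Hölder of exponent $1/2$, and its range has box dimension $2$. For every $k\ge1$ and $0<s<k/2$, the same constraints can be parametrized by a $C^s$ map on $\mathbb R^k$ restricted to a compact set.*

*Proof.* The origin is a Slater point, so $\Omega=X$. The statements about the exponent and the dimension follow from $\|\mathbf 1_{[0,v]}-\mathbf 1_{[0,v']}\|=|v-v'|^{1/2}$.

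Let $\nu$ be any Borel probability measure on $X$, and write $I_z(v)=\int_0^vz$. By the theorems of Lebesgue and Fubini, there is $v_*\in(0,1)$ at which $I_z$ is differentiable for $\nu$-almost every $z$. By Egorov's theorem there are a Borel set $F$ with $\nu(F)>0$, a number $M$, and a bounded nondecreasing function $\omega\ge0$ on $[0,\infty)$ with $\omega(0+)=0$, such that for all $z\in F$ and $v\in[0,1]$,
$$|I_z'(v_*)|\le M,\qquad|I_z(v)-I_z(v_*)-I_z'(v_*)(v-v_*)|\le|v-v_*|\,\omega(|v-v_*|).$$
Put $\Theta(r)=\int_0^{2r}\omega+2r^2/v_*^2$. Then $\Theta'(0)=0$ and $\Theta(r)-r\omega(r)\ge2r^2/v_*^2$. Let $\bar x$ be the derivative of the Lipschitz function $v\mapsto(M+1)v-\Theta(|v-v_*|)$.

Take $x\in\bar x+F$, and put $\Phi=I_x-1$. The function $\Phi$ has a tangent line $\Lambda$ at $v_*$, with slope at least $1$, and
$$\Lambda(v)-\Phi(v)\ge2(v-v_*)^2/v_*^2\qquad(0\le v\le1).$$
In particular, $\Lambda(0)\ge1$.

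Suppose that $x$ has a multiplier system, and discard the zero weights. Then $P_K(x)=x-\sum_j\lambda_j\mathbf 1_{[0,v_j]}$. Put $U(v)=\sum_j\lambda_j\min\{v,v_j\}$. Feasibility gives $\Phi\le U$, and complementarity gives $\Phi(v_j)=U(v_j)$.

Thus $U\le\Lambda$ at the nodes $0,v_1,v_2,\dots$, with strict inequality at every node other than $v_*$. The function $U$ is affine between consecutive nodes and constant after the last one, while $\Lambda$ is increasing. There are two cases.

- If $v_*$ is not a node, then $U<\Lambda$ everywhere. This contradicts $\Lambda(v_*)=\Phi(v_*)\le U(v_*)$.
- If $v_*$ is a node, then $\Phi\le U\le\Lambda$ forces $U$ to be differentiable at $v_*$. But $U$ has a corner there.

Hence $\bar x+F\subseteq\{\operatorname{ex}=\infty\}$. Since $\nu$ was arbitrary, this set is not Haar null.

For the last assertion, choose $q\in(0,1/2)$ with $q^s>2^{-k/2}$. Let $\mathcal V'\subseteq[0,1]^k$ be the Cantor set formed by repeatedly keeping the $2^k$ corner subcubes of ratio $q$. Reading the address of a point as a base-$2^k$ expansion defines a surjection $\pi:\mathcal V'\to[0,1]$. Let $\pi_n$ be its truncation after $n$ digits, with $\pi_0=0$.

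For a cube $Q$ of level $n\ge1$, the vector $c_Q=\mathbf 1_{[0,\pi_n(v)]}-\mathbf 1_{[0,\pi_{n-1}(v)]}$ does not depend on $v\in Q\cap\mathcal V'$, and it has norm $O(2^{-nk/2})$. Choose scaled translates $\chi_Q$ of one smooth bump function, equal to $1$ on $Q$ and with disjoint supports at each level. The $n$th level of the series $a=\sum_n\sum_Q\chi_Qc_Q$ has $C^s$ norm $O(q^{-ns}2^{-nk/2})$, which is summable. So $a$ is of class $C^s$, and $a(v)=\mathbf 1_{[0,\pi(v)]}$ on $\mathcal V'$. □

**Example 3.3.** (The Thin Set Cannot Depend on the Base Point) Let $X=C=\mathbb R\times\ell^2(\mathbb N\times\{\pm\}\times\mathbb N)$ and $\mathcal V=\{\pm\}^{\mathbb N}$. Define
$$g((t,y),v)=-t+\sum_{n\ge1}2^{-n}\sup_ky_{n,v_n,k}.$$
Slater's condition holds. At any fixed point, choose one subgradient of each supremum. The resulting subgradients of the functions $g(\cdot,v)$ form a set of upper box dimension at most $1$, which is thin. Nevertheless, $\{\operatorname{ex}=\infty\}$ contains a translate of every compact set $F$, so it is not Haar null.

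To see this, choose $n_1<n_2<\cdots$ such that $|z_{n_j,\pm,k}|<2^{-j}$ for all $z\in F$ and all $k$. Then choose $k_j$ such that $|z_{n_j,\pm,k_j}|<2^{-n_j}/(4j)$ for all $z\in F$. Let $\bar x$ have entry $(1+2^{-n_j})/j$ at $(n_j,+,k_j)$, entry $1/j$ at $(n_j,-,k_j)$, and zero at the other indices. Take its $t$-coordinate so negative that $\bar x+F$ misses $K$.

Suppose that $x\in\bar x+F$ has a multiplier system. Its total weight $\lambda$ is positive. Let $\lambda_j^\pm$ be the total weight of the scenarios with $v_{n_j}=\pm$. The entries of $x-x_0$ with first index $n$ lie in $[0,\lambda2^{-n}]$. So, for large $j$, both suprema of $x_0$ with first index $n_j$ are positive and attained only at $k_j$. The $+$ supremum minus the $-$ supremum is then
$$2^{-n_j}(\theta_j-\lambda_j^++\lambda_j^-),\qquad\text{where }\ \frac1{2j}<\theta_j<\frac3{2j}.$$
An active scenario must select the larger supremum. A negative difference would give $\lambda_j^+=0$, which is impossible. A positive difference would give $\lambda_j^-=0$ and hence $\theta_j>\lambda$, which is false for large $j$. Thus $\theta_j=\lambda_j^+-\lambda_j^-$ for large $j$. The right side takes finitely many values, whereas $0<\theta_j\to0$. This is a contradiction.

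## 4 Shape-Preserving Interpolations under Nonconcave Uncertainty

Given $x\in L^2[0,1]$, consider the problem
$$(RSP)\qquad\min_{y\in L^2[0,1]}\|y-x\|\quad\text{s.t.}\quad\begin{cases}\langle a_i(v),y\rangle\le\beta_i(v)&\forall v\in\mathcal V_i,\ i=1,\dots,m,\\ \langle h_l,y\rangle=d_l,&l=1,\dots,q,\\ y\ge0\ \text{a.e.}\end{cases}$$
Here $\mathcal V_i$ is compact, $a_i:\mathcal V_i\to L^2[0,1]$ is continuous, and $\beta_i:\mathcal V_i\to\mathbb R$ is lower semicontinuous. In [10, Section 4], the data are affine in $v$ and $\mathcal V_i$ is a ball or a box. We assume neither.

**Theorem 4.1.** (Nonlinear Data Uncertainty) *Suppose that $x^*>0$ a.e., that $x^*$ satisfies the equality constraints, and that $\langle a_i(v),x^*\rangle\le\beta_i(v)-\eta$ for all $i$ and $v$, where $\eta>0$. Consider representations of the solution $x_0$ of $(RSP)$ of the form*
$$x_0=\Big[x-\sum_{i=1}^m\sum_{j=1}^{N_i}\lambda_{ij}a_i(v_{ij})-\sum_{l=1}^q\tau_lh_l\Big]_+,\qquad\lambda_{ij}\big(\langle a_i(v_{ij}),x_0\rangle-\beta_i(v_{ij})\big)=0,\tag{4.1}$$
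*with $\lambda_{ij}\ge0$, $v_{ij}\in\mathcal V_i$ and $\tau_l\in\mathbb R$. Every feasible point of this form is the solution. Moreover:*

(a) *Suppose that $a_i(\mathcal V_i)\subseteq a_i^0+T(B_i)$, where $a_i^0\in L^2[0,1]$ and $T$ is Hilbert–Schmidt. Let $x=\bar x+T\gamma$. The probability that $\|x-x^*\|\le r$ and that no representation (4.1) has all $N_i=1$ is at most $\frac{r^2}{2\eta}\sum_iw(B_i)$.*

(b) *If each $a_i(\mathcal V_i)$ is thin, then a representation (4.1) exists for almost every $x$.*

*Proof.* Let $C=\{y\in L^2_+[0,1]:\langle h_l,y\rangle=d_l\ \forall l\}$. The point $x^*$ lies in the quasi-relative interior of $L^2_+[0,1]$. A closed convex set and a polyhedron that meets its quasi-relative interior have the strong CHIP (see [1] and [10, Section 2]). Hence
$$(C-x_0)^\circ=(L^2_+[0,1]-x_0)^\circ+\operatorname{span}\{h_1,\dots,h_q\}\qquad(x_0\in C).$$
Projection onto $L^2_+[0,1]$ takes the positive part. So, for feasible $x_0$, (4.1) is equivalent to (3.1) with $g_i(y,v)=\langle a_i(v),y\rangle-\beta_i(v)$. The first assertion is now Lemma 3.1(a).

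By Lemma 3.1(c), $\Omega=X$, and $\|x-x^*\|\le r$ implies $x\in\Omega_{r^2/(2\eta)}$. Part (a) follows from Theorem 3.1 with $W=X$ and $f_i=\langle a_i^0,\cdot\rangle$. Part (b) follows from Theorem 3.2. □

**Remark 4.1.** (Uncertain Knots) Let $y$ be the derivative of order $p+1$ of an interpolant. The divided difference of the interpolant at distinct knots $v_0,\dots,v_{p+1}\in[0,1]$ equals $\langle a(v),y\rangle$, where
$$a(v)(t)=\frac1{p!}\sum_{l=0}^{p+1}\frac{[v_l-t]_+^p}{\prod_{l'\ne l}(v_l-v_{l'})}.$$
Uncertain sampling positions therefore enter the constraints nonlinearly.

For $p\ge1$, the curve $\tau\mapsto[\tau-\cdot]_+^p$ is Lipschitz from $[0,1]$ to $L^2[0,1]$. By Lemma 2.3(a) and (b), $a(\mathcal V)$ is thin for every compact set $\mathcal V$ of tuples of distinct knots. Under the strict feasibility assumption, Theorem 4.1(b) thus covers convex interpolation ($p=1$) and its higher-order versions with uncertain knots in the inequality constraints. For $p=0$ the kernels are built from indicator functions, and Proposition 3.1 shows that indicator kernels need not admit finite multiplier systems almost everywhere.

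## 5 Conclusion and Further Research

For compact uncertainty sets, convexity of the characteristic cone can be replaced by an estimate. At points with bounded worst-case multipliers, the expected number of scenarios needed beyond one per constraint is controlled, with the best constant, by the Gaussian widths of the uncertain terms. When these widths are zero, (1.1) holds at all such points. When they are small, it fails at such points only with small probability. When they are finite, finitely many scenarios suffice almost surely.

Two questions remain open here. The first is whether the endpoint $s=k/2$ in Corollary 3.3 is admissible when $k\ge2$; Proposition 3.1 excludes it only for $k=1$. The second is which constraints with non-thin uncertain terms, such as quadratic forms with uncertain curvature of infinite rank, still have finite multiplier systems almost everywhere. Example 3.3 shows that some restriction on nonlinear constraints is necessary.
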